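# Exactly Solvable Langevin Dynamics on Manifold: Retractions meet Reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** To sample from $e^{-f}$ on a closed manifold, the unadjusted Langevin algorithm needs a map from the tangent space back to the manifold. Wang, Lei and Panageas use the exponential map and test a projection as a cheap substitute. We ask when the resulting chain is reversible, like the diffusion it discretizes. With the exponential map and small steps, this happens only for constant $f$. With the projection and a quadratic $f$ on the sphere, it happens at every stepsize $\epsilon$, and the stationary density is proportional to $\exp(-f+\frac\epsilon4\|\operatorname{grad}f\|^2)$. We prove the same formula for matrix Bingham and matrix Fisher distributions, with standard retractions. Conversely, a closed submanifold has a second-order retraction that is reversible for all linear potentials exactly when it is extrinsically symmetric. In dimension at least two, the quadratic forms on the sphere and on projective space are the only reversible families of the largest possible dimension. As applications, we obtain rejection-free samplers with no discretization bias and a KL bound that is quadratic in the stepsize.

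## 1 Introduction

We consider sampling from a distribution $\nu\propto e^{-f}$ on a closed $n$-dimensional Riemannian manifold $M$. Examples include the Fisher and Bingham distributions of directional statistics and the Gibbs measures of low-rank semidefinite programs [LE23]. The Langevin diffusion is reversible with respect to $\nu$. Its discretizations converge to other distributions, which are usually known only through error bounds. The familiar exception is a Gaussian target in $\mathbb R^n$, where the discrete chain is reversible and has an explicit limit [VW19].

**Langevin algorithm with a retraction.** For a retraction $R:TM\to M$ and a stepsize $\epsilon>0$, let
$$x_{k+1}=R_{x_k}\big(-\epsilon\operatorname{grad}f(x_k)+\sqrt{2\epsilon}\,\xi_k\big),\tag{1}$$
where $\xi_k$ is a standard Gaussian vector in $T_{x_k}M$. For $R=\operatorname{Exp}$, this is the Geodesic Langevin Algorithm (GLA) of Wang, Lei and Panageas [WLP20], written in normal coordinates. Their experiments on the sphere compare $\operatorname{Exp}$ with the projection $R_x(v)=(x+v)/\|x+v\|$, for one linear and one quadratic potential.

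We ask: *for which manifolds, retractions and potentials is (1) reversible?* The answer involves the distribution
$$\nu_\epsilon\propto e^{-F_\epsilon},\qquad F_\epsilon=f-\frac\epsilon4\|\operatorname{grad}f\|^2.\tag{2}$$

**Theorem 1.1 (Informal).** *Let $n\ge2$.*

1. *For Bingham distributions on spheres and Grassmannians with the projection, and for Fisher distributions on Stiefel manifolds with the Cayley retraction, (1) is reversible with respect to $\nu_\epsilon$ for every $\epsilon>0$.*
2. *GLA is not reversible for small $\epsilon$ unless $f$ is constant. However, every smooth $f$ is made reversible by some retraction depending on $f$.*
3. *A closed submanifold of $\mathbb R^N$ has a single second-order retraction that works for all linear potentials if and only if it is extrinsically symmetric.*
4. *The potentials for which a given retraction works span an affine space of dimension at most $\binom{n+2}2$. Equality forces $M$ to be $S^n$ or $\mathbb{RP}^n$ and $R$ to be the projection on short vectors.*

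Thus exactly one of the four combinations tested in [WLP20] is reversible at small stepsizes: the projection with $f(x)=x^\top Ax$. At every stepsize, its stationary density is proportional to
$$\exp\big(-x^\top Ax+\epsilon\,x^\top A^2x-\epsilon\,(x^\top Ax)^2\big).$$

We draw three consequences from the exact formula.

- State-dependent waiting times remove the bias completely. This also applies to interacting systems whose potential is affine in each block of variables.
- Under a log-Sobolev inequality with constant $\alpha$, the KL bias is at most $nL^3\epsilon^2/(4\alpha)$, where $L$ bounds the Hessian and $\epsilon\le 1/L$. For Bingham targets we also prove an explicit convergence rate at every stepsize.
- Without noise, every limit point of the iteration has period one or two, however large the stepsize.

**Comparison to literature.** The KL bound in [WLP20] has bias of order $\epsilon$ and assumes bounds on derivatives of the joint densities of the iterates. Li and Erdogdu [LE23] obtain bias of order $nL^2\epsilon/\alpha$ on products of spheres, using exact Brownian increments. Those bounds cover general potentials. Our formula covers special families, but identifies the limit itself, for an explicit algorithm and with no stepsize restriction. To our knowledge, neither such a formula for a nonconstant potential on a closed manifold nor the classification was previously known.

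## 2 Related Works

Error bounds for unadjusted algorithms on manifolds are available in KL divergence [GV22], in Wasserstein distance [CZS22], in the weak sense [BLST25] and in the strong sense [ZS26]. Post-processing gives second-order accuracy [BM26]. Random walks based on second-order retractions are studied in [SHSW22]. Metropolis corrections remove bias by rejecting moves [BG13], and Jiang [Jia26] bounds the mixing time of the Metropolized geodesic walk. For the Bingham distribution on a sphere there is also a polynomial-time exact sampler [GLLR21], which our rate for (1) is not meant to replace.

The closest precedents come from integrable mechanics. The Cayley discretization of the Lagrange top by Bobenko and Suris [BS99] conserves a modified energy that has the form of (3) below, for a linear potential on $S^2$. Ragnisco's discrete Neumann system [Rag92] is a deterministic counterpart of the quadratic case. The Cayley retraction on Stiefel manifolds is that of Wen and Yin [WY13]. On the sphere, the third-order equation in our rigidity proof is the one studied by Tanno [Tan78].

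We also use three ideas from Markov chain theory. Reversibility through an involution goes back at least to Tierney [Tie98]. Our waiting times have the form used in locally balanced samplers [Zan20, PG19]. The passage from a reverse local Poincaré inequality to a spectral gap is the argument presented by Andrieu and Power [AP26, Remark 6].

## 3 Preliminaries

### 3.1 Riemannian geometry

Throughout, $(M,g)$ is closed and connected, and potentials are smooth. We write $dx$ for Riemannian volume and $dx\,dv$ for Liouville measure on $TM$.

**Definition 3.1 (Retraction).** A retraction is a smooth map $R:TM\to M$ with $R_x(0)=x$ and $dR_x(0)=\mathrm{Id}$. It is *second-order* if every curve $t\mapsto R_x(tv)$ has zero covariant acceleration at $t=0$.

**Definition 3.2 (Extrinsic symmetry).** A submanifold $M\subset\mathbb R^N$ is *extrinsically symmetric* if, for each $x\in M$, it is preserved by the orthogonal reflection $\sigma_x$ fixing the affine normal space at $x$.

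Such a submanifold is a symmetric space with symmetries $\sigma_x$. Examples are spheres, $SO(d)$, $U(d)$, Grassmannians embedded as projection matrices, and their products. We use two known results.

**Theorem 3.3.** *Let $M\subset\mathbb R^N$ be a closed connected submanifold, with second fundamental form $\mathrm{II}$.*

*(a) [Fer80, Str79] $M$ is extrinsically symmetric if and only if $\nabla\mathrm{II}=0$.*

*(b) [EHQ26] In that case, every maximal flat torus of $M$ is a product of round circles in mutually orthogonal planes.*

For a skew-adjoint operator $K$, put $\operatorname{Cay}(K)=(I-K/2)^{-1}(I+K/2)$.

### 3.2 Markov chains

Let $P_\epsilon$ be the transition kernel of (1). It dominates a positive density near the diagonal, so some power of it dominates a multiple of volume. Hence it has a unique stationary distribution. It is reversible with respect to $\pi$ if the measure $\pi(dx)P_\epsilon(x,dy)$ is symmetric.

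**Definition 3.4.** A potential is *$R$-solvable* if $P_\epsilon$ is reversible with respect to $\nu_\epsilon$ for every $\epsilon>0$. It is *$R$-reversible* if, along some sequence $\epsilon\to0$, each $P_\epsilon$ is reversible with respect to some probability measure. We write $\mathcal V_R$ for the linear span of all differences of $R$-reversible potentials.

Our constructions give the stronger property, and our obstructions assume only the weaker one.

### 3.3 Distributions on manifold

Write $H(\rho|\nu)=\int\log\frac{d\rho}{d\nu}\,d\rho$ and $\chi^2(\rho|\nu)=\operatorname{Var}_\nu(\frac{d\rho}{d\nu})$. The measure $\nu$ satisfies the log-Sobolev inequality (LSI) with constant $\alpha$ if
$$H(\rho|\nu)\le\frac1{2\alpha}\int\Big\|\operatorname{grad}\log\frac{d\rho}{d\nu}\Big\|^2d\rho\quad\text{for all }\rho.$$
Its spectral gap is the largest $\lambda$ such that $\lambda\operatorname{Var}_\nu\phi\le\int\|\operatorname{grad}\phi\|^2d\nu$ for all smooth $\phi$. LSI implies $\lambda\ge\alpha$.

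## 4 Main Results

### 4.1 Technical Overview

**Reversing a step.** For a function $h$ on $M$, set $\hat h(x,v)=h(x)+\frac12dh_x(v)$. Expanding the square gives
$$F_\epsilon(x)+\frac{\|v+\epsilon\operatorname{grad}f(x)\|^2}{4\epsilon}=\hat f(x,v)+\frac{\|v\|^2}{4\epsilon}.\tag{3}$$

**Lemma 4.1.** *Suppose an involution $\iota(x,v)=(R_x(v),w)$ of $TM$ preserves $\|v\|$ and the measure $e^{-\hat f}dx\,dv$. Then $f$ is $R$-solvable.*

*Proof.* Draw $x\sim\nu_\epsilon$ and draw the tangent vector $v$ as in (1). By (3), their joint density is proportional to $e^{-\hat f-\|v\|^2/4\epsilon}$, so their law is invariant under $\iota$. Applying $\iota$ exchanges $x$ and $R_x(v)$. ∎

Symmetry will spare us any computation of Jacobians.

**Lemma 4.2.** *Let $G$ be a group of isometries of $M$. If a diffeomorphism $\Phi$ of $TM$ commutes with $G$ and maps each $G$-orbit onto itself, then it preserves $dx\,dv$.*

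*Proof.* Its absolute Jacobian $j$ is continuous and $G$-invariant. The open set $E=\{j>1,\ \|v\|<r\}$ has finite volume and is a union of orbits. Thus $\Phi(E)=E$ and $\int_E(j-1)=0$, so $E$ is empty. The same argument excludes $j<1$. ∎

**The sphere.** On the unit sphere, put
$$s=\sqrt{1+\|v\|^2},\qquad y=(x+v)/s,\qquad w=sx-y.$$
Then $w\perp y$, $\|w\|=\|v\|$ and $x=(y+w)/s$. So $\iota(x,v)=(y,w)$ is an involution, and it preserves volume by Lemma 4.2 with the orthogonal group. For $f(x)=x^\top Ax$ with $A$ symmetric,
$$\hat f(x,v)=x^\top A(x+v)=s\,x^\top Ay=\hat f(y,w).$$
Hence every quadratic form is solvable for the projection.

**The converse.** For nearby points $x,y$, let $v_{xy}$ be the short vector with $R_x(v_{xy})=y$. Kolmogorov's cycle criterion shows that identities like those above are forced.

**Lemma 4.3.** *Suppose an $R$-reversible potential exists. For all sufficiently close $x,y$ and all $h\in\mathcal V_R$,*
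$$\|v_{xy}\|=\|v_{yx}\|,\qquad \hat h(x,v_{xy})=\hat h(y,v_{yx}).\tag{4}$$

The second identity says that a trapezoidal rule computes $h(y)-h(x)$ exactly. Its Taylor expansion is an overdetermined differential equation for $h$, from which we derive the rigidity theorems. Proofs omitted in this section are in the appendices.

### 4.2 Exact Stationary Distributions

**Theorem 4.4.** *In each of the following cases, $R$ is a retraction and $f$ is $R$-solvable.*

*(a) $M\subset\mathbb R^N$ is extrinsically symmetric, with the induced metric and barycenter $0$, and $f$ is linear. With $\Pi_x$ the orthogonal projector onto $T_xM$,*
$$R_x(v)=\operatorname{Cay}\big([\partial_v\Pi,\Pi_x]\big)\,x.$$
*This retraction is second-order.*

*(b) $M=\mathrm{Gr}(d,p)$ is the Grassmannian of $p$-planes in $\mathbb R^d$. Points are represented by orthonormal frames $U$, and tangent vectors by $V$ with $U^\top V=0$ and the Frobenius norm. For a symmetric matrix $A$,*
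$$R_U(V)=\operatorname{span}(U+V),\qquad f(U)=\operatorname{Tr}(U^\top AU).$$
*The same holds for $x^\top Ax$ on $S^{d-1}$ with the projection.*

*(c) $M$ is a connected component of the Stiefel manifold of real or complex $d\times p$ matrices with $X^*X=I$. The metric is any one invariant under left multiplication by $SO(d)$ or $U(d)$, respectively. For any $d\times p$ matrix $A$, take $f(X)=\operatorname{Re}\operatorname{Tr}(A^*X)$ and*
$$R_X(V)=\operatorname{Cay}(\Omega)X,\qquad \Omega=(I-\tfrac12XX^*)VX^*-XV^*(I-\tfrac12XX^*).$$

The ratio $\nu_\epsilon/\nu$ depends only on the gradient, which the algorithm already computes. This lets us remove the bias.

**Corollary 4.5 (No bias and no rejection).** *Let $M=M_1\times\dots\times M_m$, where each factor and its retraction are as in Theorem 4.4. Suppose that in each variable $x_i$, with the others fixed, $f$ is a constant plus a potential covered by that theorem. Fix any $\epsilon>0$. Let block $i$ take a step of (1) at rate*
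$$\exp\Big(\frac\epsilon4\|\operatorname{grad}_if(x)\|^2\Big).$$
*This continuous-time jump process is reversible with respect to $\nu$.*

*Proof.* Fix the other blocks. The product of $e^{-f}$ and the $i$-th rate is proportional to the density (2) on $M_i$. By Theorem 4.4, the probability flux of the $i$-th update is symmetric. Sum over $i$. ∎

The corollary covers $f=\sum_{i<j}A_{ij}\langle x_i,x_j\rangle$ on a product of spheres, which is the setting of [LE23]. It also covers the Wilson action of $U(d)$ lattice gauge theory.

**Corollary 4.6 (Gradient descent).** *In Theorem 4.4, fix any $\epsilon>0$ and let $x_{k+1}=R_{x_k}(-\epsilon\operatorname{grad}f(x_k))$. Then $F_\epsilon(x_k)$ is nonincreasing and $\sum_k\operatorname{dist}(x_{k+2},x_k)^2<\infty$. In particular, every limit point has period one or two.*

*Proof.* The involutions used to prove Theorem 4.4 preserve both $\hat f$ and $\|v\|$. Write $(x_{k+1},w_k)=\iota(x_k,-\epsilon\operatorname{grad}f(x_k))$. By (3),
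$$F_\epsilon(x_k)-F_\epsilon(x_{k+1})=\frac1{4\epsilon}\|w_k+\epsilon\operatorname{grad}f(x_{k+1})\|^2.$$
The right sides are therefore summable. The map $R_{x_{k+1}}$ sends $w_k$ to $x_k$ and $-\epsilon\operatorname{grad}f(x_{k+1})$ to $x_{k+2}$, and $R$ is Lipschitz on bounded subsets of $TM$. ∎

### 4.3 Rigidity

For a single potential, reversibility depends on the choice of retraction and imposes no condition on the manifold.

**Theorem 4.7.** *(a) A potential is $\operatorname{Exp}$-reversible if and only if it is constant.*

*(b) If $n\ge2$, then every potential $f$ is $R$-solvable for some second-order retraction $R$.*

The retraction in (b) is built from differential equations involving $f$, and we do not propose it as a practical method. Requiring one retraction to serve a whole family of potentials does restrict the geometry.

**Theorem 4.8.** *For a closed connected submanifold $M\subset\mathbb R^N$ with the induced metric, the following are equivalent.*

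1. *For some second-order retraction $R$, all linear potentials are $R$-reversible.*
2. *For some second-order retraction $R$, all linear potentials are $R$-solvable.*
3. *$M$ is extrinsically symmetric.*

The second-order hypothesis is needed. Real Stiefel manifolds with $2\le p<d$ are covered by Theorem 4.4(c), but are not extrinsically symmetric. Indeed, reflection at the standard frame sends $\binom{X_1}{X_2}$ to $\binom{X_1^\top}{-X_2}$, which is a frame only if $X_1$ is a normal matrix.

**Theorem 4.9.** *Let $n\ge2$ and let $R$ be any retraction on $(M,g)$. Then*
$$\dim\mathcal V_R\le\binom{n+2}2.$$
*If equality holds, there is a diffeomorphism from $M$ to $S^n$ or $\mathbb{RP}^n$ under which $\mathcal V_R$ is the space of quadratic forms and $R$ is the projection near the zero section. If $R$ is also second-order, then $g$ is a constant multiple of the round metric.*

By Theorem 4.4(b), both manifolds attain the bound.

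### 4.4 Convergence Analysis

**Assumption 1.** $\|\operatorname{Hess}f\|_{\mathrm{op}}\le L$, and $\nu$ satisfies LSI with constant $\alpha$.

**Proposition 4.10.** *Under Assumption 1, if $\epsilon L\le1$, then $H(\nu_\epsilon|\nu)\le nL^3\epsilon^2/(4\alpha)$.*

*Proof.* Write $\nu_\epsilon=e^W\nu$. By (2), $\|\operatorname{grad}W\|\le\frac{\epsilon L}2\|\operatorname{grad}f\|$. Integration by parts gives
$$nL\ge\int\Delta f\,d\nu_\epsilon=\int\langle\operatorname{grad}f,\operatorname{grad}(f-W)\rangle\,d\nu_\epsilon\ge\frac12\int\|\operatorname{grad}f\|^2d\nu_\epsilon.$$
Therefore
$$\mathcal I:=\int\|\operatorname{grad}W\|^2d\nu_\epsilon\le\tfrac12nL^3\epsilon^2,\tag{5}$$
and LSI gives $H(\nu_\epsilon|\nu)\le\mathcal I/(2\alpha)$. ∎

The order $\epsilon^2$ is exact for nonconstant $f$, since (2) gives $H(\nu_\epsilon|\nu)=\frac{\epsilon^2}{32}\operatorname{Var}_\nu(\|\operatorname{grad}f\|^2)+O(\epsilon^3)$.

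**Theorem 4.11.** *In the setting of Theorem 4.4(b), let $L=2(\lambda_{\max}(A)-\lambda_{\min}(A))$. Let $\rho_k$ be the law of $x_k$ and $\lambda_\epsilon$ the spectral gap of $\nu_\epsilon$. For every $\epsilon>0$,*
$$\chi^2(\rho_k|\nu_\epsilon)\le\Big(1+\frac{2\lambda_\epsilon\epsilon}{(1+\epsilon(L+d))^4}\Big)^{-k}\chi^2(\rho_0|\nu_\epsilon).\tag{6}$$
*If $\nu$ satisfies LSI with constant $\alpha$ and $\epsilon\le\min\{\frac1{6(L+d)},\sqrt{\frac{\alpha}{nL^3}}\}$, then*
$$H(\rho_k|\nu)\le2\Big(1+\frac{\alpha\epsilon}4\Big)^{-k}\chi^2(\rho_0|\nu_\epsilon)+\frac{nL^3\epsilon^2}\alpha.\tag{7}$$

As $\epsilon\to0$, (6) recovers the optimal $\chi^2$ rate of the diffusion. From a start with bounded $\chi^2$ divergence, (7) gives KL error $\delta\le 1$ after
$$\tilde O\Big(1+\frac{L+d}{\alpha}+\Big(\frac L\alpha\Big)^{3/2}\sqrt{\frac n\delta}\Big)$$
steps. No assumption on the joint densities of the iterates is needed. The initial error is measured in $\chi^2$, which is a stronger requirement than the initial KL bound in [WLP20, LE23].

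## 5 Conclusion

On the standard matrix manifolds, the projection and Cayley retractions preserve reversibility for the standard exponential families, while the exponential map does not. The stationary distribution is then explicit, and the bias can be removed without rejection. For linear potentials and second-order retractions, this phenomenon characterizes extrinsically symmetric spaces. We leave open the classification for first-order retractions, which includes the Stiefel manifolds, and explicit rates beyond the Bingham case.

## References

- [AP26] C. Andrieu, S. Power. A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. arXiv:2612.42881.
- [BG13] S. Byrne, M. Girolami. Geodesic Monte Carlo on embedded manifolds. *Scand. J. Stat.*, 2013.
- [BLST25] K. Bharath, A. Lewis, A. Sharma, M. Tretyakov. Sampling and estimation on manifolds using the Langevin diffusion. arXiv:2312.14882.
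- [BM26] A. Busnot Laurent, S. Macé. Post-processed frozen-flow methods for the long time sampling of ergodic dynamics on Riemannian manifolds. arXiv:2606.06150.
- [BS99] A. Bobenko, Yu. Suris. Discrete time Lagrangian mechanics on Lie groups, with an application to the Lagrange top. *Comm. Math. Phys.*, 1999.
- [CZS22] X. Cheng, J. Zhang, S. Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. *NeurIPS*, 2022.
- [EHQ26] J.-H. Eschenburg, E. Heintze, P. Quast. Extrinsically symmetric spaces, submanifolds of Clifford type and a theorem of Harish-Chandra. *J. Lie Theory* 36, 23–30, 2026.
- [EM90] D. Evans, G. Morriss. *Statistical Mechanics of Nonequilibrium Liquids*. Academic Press, 1990.
- [Fer80] D. Ferus. Symmetric submanifolds of Euclidean space. *Math. Ann.* 247, 1980.
- [GLLR21] R. Ge, H. Lee, J. Lu, A. Risteski. Efficient sampling from the Bingham distribution. *ALT*, 2021.
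- [GV22] K. Gatmiry, S. Vempala. Convergence of the Riemannian Langevin algorithm. arXiv:2204.10818.
- [Jia26] M. Jiang. Mixing of geodesic walk Metropolis on Riemannian manifolds. arXiv:2612.42045.
- [LE23] M. Li, M. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. *Bernoulli*, 2023.
- [Mos65] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 1965.
- [PG19] S. Power, J. Goldman. Accelerated sampling on discrete spaces with non-reversible Markov processes. Preprint, 2019.
- [Rag92] O. Ragnisco. A discrete Neumann system. *Phys. Lett. A*, 1992.
- [SHSW22] S. Schwarz, M. Herrmann, A. Sturm, M. Wardetzky. Efficient random walks on Riemannian manifolds. arXiv:2202.00959.
- [Str79] W. Strübing. Symmetric submanifolds of Riemannian manifolds. *Math. Ann.* 245, 1979.
- [Tan78] S. Tanno. Some differential equations on Riemannian manifolds. *J. Math. Soc. Japan*, 1978.
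- [Tie98] L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.*, 1998.
- [VW19] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.
- [WLP20] X. Wang, Q. Lei, I. Panageas. Fast convergence of Langevin dynamics on manifold: geodesics meet log-Sobolev. arXiv:2010.05263.
- [WY13] Z. Wen, W. Yin. A feasible method for optimization with orthogonality constraints. *Math. Program.*, 2013.
- [Zan20] G. Zanella. Informed proposals for local MCMC in discrete spaces. *J. Amer. Statist. Assoc.*, 2020.
- [ZS26] Z. Zhan, M. Sugiyama. Riemannian Langevin dynamics: strong convergence of geometric Euler–Maruyama scheme. arXiv:2603.03626.

## A Derivation of the Solvable Retractions

**Lemma A.1.** *Let $M\subset\mathbb R^N$, and let a group $G\subset O(N)$ preserve $M$ and its metric, which need not be the induced one. Let $K(x,v)$ be skew-symmetric, smooth on $TM$ and linear in $v$, and put $C=\operatorname{Cay}(K(x,v))$. Assume:*

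1. *$K(x,v)x=v$;*
2. *$K(Qx,Qv)=QK(x,v)Q^{-1}$ for all $Q\in G$;*
3. *for each $(x,v)$, some $Q\in G$ commutes with $K(x,v)$ and satisfies $Qx=Cx$.*

*Then $R_x(v)=Cx$ is a retraction, and every linear potential is $R$-solvable.*

*Proof.* We have $Cx\in M$ by (3) and $Cx=x+v+O(\|v\|^2)$ by (1), where the numbers refer to the hypotheses. So $R$ is a retraction.

Write $K=K(x,v)$ and take $Q$ from the third hypothesis. Then $Qv=QKx=KCx=Cv$. Hence
$$\iota(x,v):=(Cx,-Cv)=(Qx,-Qv)$$
is a smooth map of $TM$ that preserves length. By the second hypothesis, $K(\iota(x,v))=-K$. Since $\operatorname{Cay}(-K)=C^{-1}$, the map $\iota$ is an involution.

Lemma 4.2 applies to the diffeomorphism $(x,v)\mapsto(Cx,Cv)$, so $\iota$ preserves $dx\,dv$. Finally,
$$Cx-\tfrac12Cv=C(I-K/2)x=x+\tfrac12v.$$
For linear $f$ we have $\hat f(x,v)=f(x+v/2)$, so $\iota$ preserves $\hat f$. Apply Lemma 4.1. ∎

**Proof of Theorem 4.4(c).** Since $X^*V$ is skew-adjoint, $\Omega X=V$. Apply Lemma A.1 with $K$ equal to left multiplication by $\Omega$, with $G=SO(d)$ or $U(d)$, and with $Q=\operatorname{Cay}(\Omega)$. ∎

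**Proof of Theorem 4.4(a).** We may assume that $M$ spans $\mathbb R^N$. Let $G$ be the group of orthogonal maps preserving $M$. Each $\sigma_x$ fixes the barycenter, so $\sigma_x=I-2\Pi_x\in G$.

For $\gamma(t)=\operatorname{Exp}_x(tv)$, the maps $\sigma_{\gamma(t/2)}\sigma_x$ restrict to the transvections along $\gamma$. They therefore form a one-parameter subgroup of $G$. Differentiating shows that its generator is $K(x,v)=[\partial_v\Pi,\Pi_x]$, and $e^{tK(x,v)}x=\gamma(t)$. This gives the first two hypotheses of Lemma A.1.

Every $v$ is tangent to a maximal flat torus. Write $v=\sum_iv_ie_i$, where the $e_i$ are the unit tangents to the circles in Theorem 3.3(b). Let $\kappa_i$ be their curvatures and put $K_i=K(x,e_i)$. Then
$$[K_i,K_j]=0,\qquad K_ie_j=0\ \ (i\ne j),\qquad K_i^2e_i=-\kappa_i^2e_i.\tag{8}$$
The first identity holds because transvections along a flat commute. The second holds because $K_ie_j=\mathrm{II}(e_i,e_j)$ and the torus is totally geodesic in $M$. The third holds because $e^{tK_i}x$ traverses a circle at unit speed.

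By (8), on the plane $E_i=\operatorname{span}(e_i,K_ie_i)$ the operator $K_i$ is $\kappa_i$ times a quarter turn, and every other $K_j$ vanishes. Also, $x_*=x+\sum_i\kappa_i^{-2}K_ie_i$ is killed by every $K_j$. Thus $C$ fixes $x_*$ and rotates $E_i$ through the angle $2\arctan(\kappa_iv_i/2)$. The same is true of
$$Q=e^{K(x,u)},\qquad u=\sum_i\frac2{\kappa_i}\arctan\Big(\frac{\kappa_iv_i}2\Big)e_i.\tag{9}$$
So $Cx=Qx=\operatorname{Exp}_x(u)$, and $Q$ commutes with $K(x,v)$. Lemma A.1 applies. Formula (9) also gives $R_x(tv)=\operatorname{Exp}_x(tv+O(t^3))$, so $R$ is second-order. ∎

**Proof of Theorem 4.4(b).** The sphere was treated in Section 4.1. Embed $\mathrm{Gr}(d,p)$ isometrically by $U\mapsto UU^\top-\frac pdI$, using the inner product $\frac12\operatorname{Tr}(XY)$ on symmetric matrices. The reflection $\sigma_U$ is conjugation by $2UU^\top-I$, which preserves the image. The potential is linear up to a constant. It remains to identify the retraction of part (a).

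Take a singular value decomposition $V=\sum_is_iq_iz_i^\top$ with $s_i>0$. The transvection in direction $q_iz_i^\top$ is conjugation by the rotation of $Uz_i$ toward $q_i$. These rotations act in orthogonal planes, and (8) holds with $\kappa_i=2$. By (9), the retraction rotates each $Uz_i$ through $\arctan s_i$. The resulting plane is $\operatorname{span}(U+V)$. ∎

## B Missing Proofs of Section 4

### B.1 Proof of Lemma 4.3

Choose $r>0$ such that $(x,v)\mapsto(x,R_x(v))$ is a diffeomorphism from $\{\|v\|<2r\}$ onto a neighborhood of the diagonal. Choose $r_0$ such that $\operatorname{dist}(x,y)<r_0$ implies $\|v_{xy}\|<r/2$, and call such pairs close.

Let $f$ be $R$-reversible. Let $q_\epsilon(x,y)$ be a jointly measurable density of the absolutely continuous part of $P_\epsilon(x,\cdot)$. On close pairs, the vectors of length less than $2r$ contribute
$$p_\epsilon(x,y)=(4\pi\epsilon)^{-n/2}J(x,y)\exp\Big(F_\epsilon(x)-\hat f(x,v_{xy})-\frac{\|v_{xy}\|^2}{4\epsilon}\Big),$$
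where $J$ is the Jacobian of $y\mapsto v_{xy}$. For small $\epsilon$, we have $p_\epsilon\ge e^{-r^2/4\epsilon}$ on close pairs, while the remaining vectors have total probability at most $e^{-r^2/2\epsilon}$. Hence $q_\epsilon/p_\epsilon\to1$ in $L^1$ on the set of close pairs. After passing to a subsequence of the reversible stepsizes, the convergence holds almost everywhere.

Let $m_\epsilon$ be the density of the absolutely continuous part of the stationary law. It is positive almost everywhere by Section 3.2. Taking absolutely continuous parts in the reversibility identity gives
$$m_\epsilon(x)q_\epsilon(x,y)=m_\epsilon(y)q_\epsilon(y,x)\quad\text{a.e.}$$
Thus, around almost every triangle of pairwise close points, the cyclic sum of $\log(q_\epsilon(x,y)/q_\epsilon(y,x))$ is zero. The corresponding sum for $p_\epsilon$ therefore tends to zero.

In that sum the terms $F_\epsilon$ cancel, leaving an affine function of $1/\epsilon$. Both of its coefficients must vanish. By continuity, the functions
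$$\|v_{xy}\|^2-\|v_{yx}\|^2\qquad\text{and}\qquad\hat f(x,v_{xy})-\hat f(y,v_{yx})-\log\frac{J(x,y)}{J(y,x)}$$
have zero cyclic sum around every such triangle. Subtracting the second function for two potentials eliminates $J$. So $\hat h(x,v_{xy})-\hat h(y,v_{yx})$ has zero cyclic sums for every $h\in\mathcal V_R$.

Let $b$ denote either this last function or $\|v_{xy}\|^2-\|v_{yx}\|^2$. It satisfies $b(x,z)=b(x,y)+b(y,z)$ and $b(y,z)=O(\operatorname{dist}(y,z)^2)$. Differentiating in $z$ at $z=y$ shows that $b(x,\cdot)$ is constant on the ball of radius $r_0$ about $x$. Since $b(x,x)=0$, this proves (4). ∎

### B.2 Proofs of Theorems 4.7(a) and 4.8

The covariant acceleration of $t\mapsto R_x(tv)$ at $0$ is $B(v,v)$, for a symmetric tensor $B$. The connection $D=\nabla-B$ is torsion-free, and it equals $\nabla$ when $R$ is second-order. Its exponential map agrees with $R$ to second order, so
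$$R_x^{-1}(\operatorname{Exp}^D_xu)=u+c(u)+O(\|u\|^4)$$
for a smooth field of cubic maps $c:T_xM\to T_xM$.

**Lemma B.1.** *Suppose an $R$-reversible potential exists. Then every $D$-geodesic $\gamma$ has constant $g$-speed, and so is defined for all time. For $h\in\mathcal V_R$,*
$$(h\circ\gamma)'''=-12\,dh(c(\gamma')).\tag{10}$$

*Proof.* For $x=\gamma(0)$ and $y=\gamma(t)$,
$$v_{xy}=t\gamma'(0)+t^3c(\gamma'(0))+O(t^4),\qquad v_{yx}=-t\gamma'(t)-t^3c(\gamma'(t))+O(t^4).$$
The first identity in (4) gives $\|\gamma'(t)\|^2=\|\gamma'(0)\|^2+O(t^2)$. The initial time is arbitrary, so the speed is constant, and completeness follows from compactness.

With $\phi=h\circ\gamma$, the second identity gives
$$\phi(t)-\phi(0)-\tfrac t2\big(\phi'(0)+\phi'(t)\big)=t^3dh(c(\gamma'(0)))+O(t^4).$$
The left side is $-t^3\phi'''(0)/12+O(t^4)$. ∎

**Proof of Theorem 4.7(a).** The time-one geodesic flow followed by $v\mapsto-v$ is an involution preserving length and Liouville measure. So constants are solvable by Lemma 4.1, and any $\operatorname{Exp}$-reversible $f$ belongs to $\mathcal V_{\operatorname{Exp}}$. Here $c=0$. By (10), $f$ is a bounded polynomial along every geodesic, and is therefore constant. ∎

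**Proof of Theorem 4.8.** Theorem 4.4(a) gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. Assume 1. Then the coordinate functions belong to $\mathcal V_R$. By (10), the ambient third derivative $\gamma'''=-12c(\gamma')$ of every geodesic is tangent to $M$.

The normal component of $\gamma'''$ is $(\nabla_{\gamma'}\mathrm{II})(\gamma',\gamma')$. By the Codazzi equation $\nabla\mathrm{II}$ is totally symmetric, so it vanishes. Apply Theorem 3.3(a). ∎

### B.3 Proof of Theorem 4.9

We may assume that an $R$-reversible potential exists.

*The dimension bound.* Let $\mathsf R$ be the curvature of $D$, and write $D^3h(a;b,e)=(D_aD^2h)(b,e)$. This tensor is symmetric in $b,e$, and
$$D^3h(a;b,e)-D^3h(b;a,e)=-dh(\mathsf R(a,b)e).$$
Equation (10) determines its total symmetrization. Hence there is a smooth tensor $T$, independent of $h\in\mathcal V_R$, such that
$$D^3h(a;b,e)=dh(T(a;b,e)).\tag{11}$$
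Along any curve, $(h,dh,D^2h)$ then solves a linear ordinary differential equation. So $h$ is determined by its 2-jet at any one point, and
$$\dim\mathcal V_R\le1+n+\frac{n(n+1)}2=\binom{n+2}2.$$

*Integrability conditions.* Suppose equality holds. Then every 2-jet occurs at every point. In particular, $T$ is symmetric in its last two arguments, and
$$T(u;b,u)=T(b;u,u)+\mathsf R(b,u)u.\tag{12}$$
Differentiating (11) and applying the Ricci identity to $D^2h$ gives
$$\begin{aligned}2D^2h(u,\mathsf R(b,u)u)={}&D^2h(u,T(b;u,u))-D^2h(b,T(u;u,u))\\&+dh\big((D_uT)(b;u,u)-(D_bT)(u;u,u)\big).\end{aligned}$$
The values of $dh$ and $D^2h$ can be chosen independently. With $\odot$ denoting the symmetric product, it follows that
$$u\odot T(b;u,u)-b\odot T(u;u,u)=2u\odot\mathsf R(b,u)u,\tag{13}$$
$$(D_uT)(b;u,u)=(D_bT)(u;u,u).\tag{14}$$

Since $n\ge2$, we can choose $b$ independent of $u$. By (13), $u$ divides $b\odot T(u;u,u)$ in the symmetric algebra, so $T(u;u,u)$ is parallel to $u$. Its components $T^i$ are cubic polynomials satisfying $u^iT^j=u^jT^i$, so $u^i$ divides $T^i$. Consequently
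$$T(u;u,u)=-4\beta(u,u)u$$
for a smooth symmetric bilinear form $\beta$.

Dividing (13) by $u$ gives the first equation below. Differentiating the last display with respect to $u$ in direction $b$, and using (12), gives the second:
$$\begin{aligned}T(b;u,u)+4\beta(u,u)b&=2\mathsf R(b,u)u,\\3T(b;u,u)+2\mathsf R(b,u)u&=-4\beta(u,u)b-8\beta(u,b)u.\end{aligned}$$
Solving them,
$$T(b;u,u)=-2\beta(u,u)b-2\beta(u,b)u,\qquad\mathsf R(b,u)u=\beta(u,u)b-\beta(u,b)u.\tag{15}$$

Substitute (15) into (14) and compare the coefficients of $b$ and $u$:
$$(D_u\beta)(u,u)=0,\qquad(D_u\beta)(u,b)=2(D_b\beta)(u,u).$$
Polarizing the first identity gives $(D_b\beta)(u,u)+2(D_u\beta)(u,b)=0$. Together these imply $D\beta=0$.

*Identification of $M$.* Along a $D$-geodesic, $\phi=h\circ\gamma$ satisfies $\phi'''=-4\beta(\gamma',\gamma')\phi'$ on all of $\mathbb R$, and the coefficient is constant. For $\gamma'(0)\ne0$, choose $h\in\mathcal V_R$ with $\phi'(0)=0$ and $\phi''(0)=1$. Since $\phi$ is bounded, $\beta(\gamma',\gamma')>0$.

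Thus $\beta$ is a Riemannian metric with Levi-Civita connection $D$. By (15) its sectional curvature is $1$, so $(M,\beta)=S^n/\Gamma$ for a finite group $\Gamma$ of isometries.

The lifts of functions in $\mathcal V_R$ satisfy $\phi'''=-4\phi'$ along unit-speed great circles. By the jet argument above, the solutions of this equation form a space of dimension at most $\binom{n+2}2$. The quadratic forms are solutions and already have that dimension. So the lifts are exactly the quadratic forms. These separate points up to sign, which forces $\Gamma\subset\{\pm I\}$.

*Identification of $R$ and $g$.* For close points $x\ne y$ on the sphere, applying (4) to all quadratic forms gives
$$x\odot(x+v_{xy})=y\odot(y+v_{yx}).$$
By unique factorization, $y$ is parallel to $x+v_{xy}$. The factor is positive because $\langle x,y\rangle>0$. Hence $R$ is the projection near the zero section.

If $R$ is second-order, then $Dg=0$. The holonomy of the round metric is irreducible, so $g$ is a constant multiple of $\beta$. ∎

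### B.4 Proof of Theorem 4.7(b)

We first use Moser's method [Mos65] to make $e^{-\hat f}$ radial in each tangent space. We then use an isokinetic flow [EM90] to construct the involution.

For $a\in T_xM$, let $Y_a(v)=\|v\|^2a-\langle a,v\rangle v$. This vector field on $T_xM$ is tangent to the spheres about $0$, and $\operatorname{div}Y_a=-(n-1)\langle a,v\rangle$.

*Step 1.* Put $a=\frac12\operatorname{grad}f(x)$, $s=\langle a,v\rangle$ and $\tau=\|a\|^2\|v\|^2$. Then $Y_as=\tau-s^2$ and $Y_a\tau=0$, so
$$\operatorname{div}(s^{k-1}Y_a)=(k-1)\tau s^{k-2}-(n+k-2)s^k.$$
Define polynomials in $(s,\tau)$ by $\psi_0=0$, $\psi_1=-1/(n-1)$, $m_0=1$, $m_1=0$ and, for $k\ge2$,
$$\psi_k=\frac{(k-1)\tau\psi_{k-2}-s^{k-1}}{n+k-2},\qquad m_k=\frac{(k-1)\tau\, m_{k-2}}{n+k-2}.$$
By induction, $\operatorname{div}(\psi_kY_a)=s^k-m_k$. Each of $\psi_k,m_k$ has degree at most $k$, and the absolute values of its coefficients sum to at most $1$. Hence
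$$\psi=\sum_k\frac{(-1)^k\psi_k}{k!},\qquad m=\sum_k\frac{(-1)^km_k}{k!}$$
are entire functions. They satisfy
$$\operatorname{div}(\psi Y_a)=e^{-s}-m(\tau),\qquad\psi(0,0)=\frac1{n-1},\qquad m(\tau)\ge m(0)=1\ \ (\tau\ge0).$$

The positive densities $\mu_t=(1-t)e^{-s}+tm(\tau)$, for $0\le t\le1$, solve the continuity equation with velocity $\psi Y_a/\mu_t$. Its time-one flow is a smooth diffeomorphism $\Psi$ of $TM$ that preserves base points and lengths. It sends $e^{-\hat f}dx\,dv$ to $e^{-U(x,\|v\|^2)}dx\,dv$, where
$$U(x,r)=f(x)-\log m\big(r\|a(x)\|^2\big).$$
Near the zero section, $\Psi_x(v)=v+Y_a(v)/(n-1)+O(\|v\|^3)$.

*Step 2.* Let $b(x,r)=\operatorname{grad}_xU(x,r)$, and let $\varphi_t$ be the flow of
$$\dot x=v,\qquad\nabla_tv=-\frac1{n-1}Y_{b(x,\|v\|^2)}(v).$$
This flow preserves $\|v\|$, so it is complete. The dependence of $b$ on $\|v\|^2$ contributes nothing to its divergence, because every $Y$ is tangent to spheres. Its divergence with respect to Liouville measure is therefore $\langle b,v\rangle$, which equals the derivative of $U$ along the flow. So it preserves $e^{-U}dx\,dv$.

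Let $S(x,v)=(x,-v)$. The acceleration is even in $v$, so $S\varphi_1$ is an involution. Thus $\iota=\Psi^{-1}S\varphi_1\Psi$ is an involution preserving $\|v\|$ and $e^{-\hat f}dx\,dv$.

Define $R_x(v)$ to be the base point of $\iota(x,v)$. Since $b(x,0)=2a$, in normal coordinates at $x$ we have
$$R_x(v)=v+\frac{Y_a(v)}{n-1}-\frac{Y_{2a}(v)}{2(n-1)}+O(\|v\|^3)=v+O(\|v\|^3).$$
So $R$ is a second-order retraction, and Lemma 4.1 applies. ∎

### B.5 Proof of Theorem 4.11

Write $P=P_\epsilon$ and $\theta=\epsilon(L+d)$.

**Lemma B.2.** *For every smooth $\phi$,*
$$\|\operatorname{grad}P\phi\|^2\le\frac{(1+\theta)^4}{2\epsilon}\big(P(\phi^2)-(P\phi)^2\big).$$

*Proof.* Choose coordinates with $x=\operatorname{span}\binom{I}{0}$. Tangent vectors are $(d-p)\times p$ matrices, $n=p(d-p)$, and $R_x(V)=\operatorname{span}\binom IV$. On the sphere, the same calculation applies with $p=1$. In block notation,
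$$\operatorname{grad}f=2A_{21},\qquad\operatorname{Hess}f[E]=2(A_{22}E-EA_{11}).$$
Thus $\|\operatorname{Hess}f\|_{\mathrm{op}}\le L$, and the matrix $B=-\epsilon\operatorname{grad}f$ has operator norm at most $\epsilon L/2$.

Fix a unit tangent vector $E$. The rotations $O_t=\exp\big(t\left(\begin{smallmatrix}0&-E^\top\\E&0\end{smallmatrix}\right)\big)$ realize parallel transport along the geodesic in direction $E$, and
$$O_tR_x(V)=R_x\big(V+t(E+VE^\top V)+O(t^2)\big).$$
Put $V=B+\sqrt{2\epsilon}\,\xi$ and $\psi=\phi\circ R_x$. The function $\psi$ is bounded and has bounded derivative. Differentiating $P\phi(O_tx)$ and integrating by parts in $\xi$ gives
$$\partial_EP\phi=\mathbb E\,d\psi_V(Z)=\frac1{\sqrt{2\epsilon}}\mathbb E[\psi(V)\zeta],$$
where
$$Z=E-\epsilon\operatorname{Hess}f[E]+VE^\top V,\qquad \zeta=\langle Z,\xi\rangle-\operatorname{div}_\xi Z.$$
Further Gaussian integration by parts gives $\mathbb E\zeta=0$ and
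$$\mathbb E\zeta^2=\mathbb E\|Z\|^2+\mathbb E\operatorname{Tr}\big((\partial_\xi Z)^2\big)\le\mathbb E\|Z\|^2+\mathbb E\|\partial_\xi Z\|_{\mathrm{HS}}^2=\sum_{j=0}^2(1+j)\,\mathbb E\|Z_j\|^2,$$
where $Z_j$ is the Hermite component of $Z$ of degree $j$.

Wick's formula gives $\mathbb E[\xi E^\top\xi]=E$ and $\mathbb E\|\xi E^\top\xi\|^2=n+2$. Consequently,
$$\begin{aligned}Z_0&=(1+2\epsilon)E-\epsilon\operatorname{Hess}f[E]+BE^\top B,&\|Z_0\|&\le(1+\epsilon L/2)^2+2\epsilon,\\Z_1&=\sqrt{2\epsilon}\,(BE^\top\xi+\xi E^\top B),&\mathbb E\|Z_1\|^2&\le d\epsilon^3L^2,\\Z_2&=2\epsilon(\xi E^\top\xi-E),&\mathbb E\|Z_2\|^2&=4(n+1)\epsilon^2.\end{aligned}$$
Since $d\ge2$ and $n\le d^2/4$,
$$\mathbb E\zeta^2\le(1+\theta/2)^4+\theta^3+6\theta^2\le(1+\theta)^4.$$
Subtract the mean from $\psi(V)$ and apply Cauchy–Schwarz. ∎

*Proof of (6).* Integrate Lemma B.2 against the stationary law $\nu_\epsilon$ and use its spectral gap:
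$$\lambda_\epsilon\operatorname{Var}_{\nu_\epsilon}(P\phi)\le\frac{(1+\theta)^4}{2\epsilon}\big(\operatorname{Var}_{\nu_\epsilon}\phi-\operatorname{Var}_{\nu_\epsilon}(P\phi)\big).$$
This extends by density to $L^2(\nu_\epsilon)$. By reversibility, $d\rho_k/d\nu_\epsilon=P^k(d\rho_0/d\nu_\epsilon)$. Rearranging and iterating proves (6).

*Proof of (7).* We first show that $\lambda_\epsilon\ge\alpha/4$. For any smooth $\psi$, integration by parts gives
$$\int\psi^2\|\operatorname{grad}f\|^2d\nu=\int\big(\psi^2\Delta f+2\psi\langle\operatorname{grad}\psi,\operatorname{grad}f\rangle\big)d\nu.$$
If $\int\psi\,d\nu=0$, Young's inequality and the spectral gap of $\nu$ yield
$$\int\psi^2\|\operatorname{grad}f\|^2d\nu\le\Big(4+\frac{2nL}\alpha\Big)\int\|\operatorname{grad}\psi\|^2d\nu.$$

Write $\nu_\epsilon=e^W\nu$. Given $\phi$, choose a constant $c$ such that $\psi=(\phi-c)e^{W/2}$ has $\nu$-mean zero. Then
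$$e^{W/2}\operatorname{grad}\phi=\operatorname{grad}\psi-\tfrac12\psi\operatorname{grad}W.$$
By the stepsize restrictions, with norms taken in $L^2(\nu)$,
$$\big\|\tfrac12\psi\operatorname{grad}W\big\|^2\le\frac{\epsilon^2L^2}{16}\Big(4+\frac{2nL}\alpha\Big)\|\operatorname{grad}\psi\|^2\le\frac14\|\operatorname{grad}\psi\|^2.$$
Therefore
$$\int\|\operatorname{grad}\phi\|^2d\nu_\epsilon\ge\frac14\int\|\operatorname{grad}\psi\|^2d\nu\ge\frac\alpha4\int\psi^2d\nu\ge\frac\alpha4\operatorname{Var}_{\nu_\epsilon}\phi,$$
as claimed.

Put $\chi_k^2=\chi^2(\rho_k|\nu_\epsilon)$. Since $(1+\theta)^4\le(7/6)^4<2$, inequality (6) gives $\chi_k^2\le(1+\alpha\epsilon/4)^{-k}\chi_0^2$. With $\mathcal I$ as in (5), we also have $\operatorname{Var}_{\nu_\epsilon}W\le4\mathcal I/\alpha$. Hence
$$\begin{aligned}H(\rho_k|\nu)&=H(\rho_k|\nu_\epsilon)+H(\nu_\epsilon|\nu)+\int W\,d(\rho_k-\nu_\epsilon)\\&\le\chi_k^2+\frac{\mathcal I}{2\alpha}+\sqrt{\chi_k^2\cdot\frac{4\mathcal I}\alpha}\;\le\;2\chi_k^2+\frac{3\mathcal I}{2\alpha}.\end{aligned}$$
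Together with (5), this proves (7). ∎
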